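# ADAPTIVE MINIMUM VARIANCE CONTROL OF STABLE TIME-VARYING PLANTS IN POLYNOMIAL TIME WITHOUT PASSIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive prediction and minimum variance control are studied for scalar, unit-delay ARMAX plants whose coefficients depend affinely on $n$ unknown parameters through known bounded sequences. These sequences are deterministic and may vary arbitrarily fast. The plant is assumed stable and minimum phase, with a stably invertible noise model and known bounds. The innovations have constant conditional variance and exponential tails. We give a polynomial-time controller whose total squared excess tracking error, over a single run of $T$ steps, is with high probability polynomial in $n$, $\log T$ and the bounds. No passivity, excitation or identifiability condition is imposed. For output error models with bounded response, the error bound is quadratic in the stability constant $\kappa$, up to logarithms. If learning parity with noise is hard, no polynomial-time algorithm lowers this exponent, even when passivity fails by an arbitrarily small margin.

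## 1. INTRODUCTION

In coloured noise, the regressors of an adaptive predictor must themselves be estimated. Parameter errors then produce regressor errors, which produce further parameter errors. The classical theory controls this loop with a passivity condition on the unknown noise model. A designer who knew the parameters would need only a stable inverse of that model. This paper asks what the passivity condition is really needed for.

Kumar and Moore [1] treat a signal model whose known matrices may vary with time. Under passivity, their weighted least squares schemes have total squared excess error $o(T^{1/2+\varepsilon})$ in prediction and tracking. On the evidence of simulations and of [3], they regard passivity as nearly necessary for such schemes. Sharper rates for time-invariant self-tuning regulators [2] were later obtained in [4, 5], again under passivity when the noise is coloured.

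For time-invariant plants the condition can be avoided by fitting a long autoregression. This gives consistent identification [6], polylogarithmic prediction regret [7, 8] and, under excitation conditions, polylogarithmic control regret [9]. The device breaks down for time-varying plants. The predictor coefficient at lag $h$ is then a time-varying polynomial of degree $h$ in the parameters, and there are too many monomials to fit. The same growth is familiar in subspace identification of parameter-varying systems [10].

Refined instrumental variable and prediction error methods for such systems [11, 12] come without a global polynomial-time guarantee. Convex methods with guarantees have used repeated experiments [13] or, in inverse problems, smoothness of the observed signal [14]. Neither is available here.

The first contribution of this paper is a polynomial-time minimum variance controller with polylogarithmic regret for time-varying plants, without passivity (Theorem 3.2). We know of no earlier polynomial-time scheme for this class with a sublinear regret bound that is polynomial in the problem constants.

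The second contribution is the corresponding open-loop predictor. For output error models with bounded response, its error is quadratic in the stability constant $\kappa$, up to logarithms (Theorem 3.1).

The third contribution shows that the exponent two is optimal among polynomial-time algorithms, provided learning parity with noise is hard (Theorem 4.1). On the same examples, unlimited computation gives an error independent of $\kappa$. Thus stability can replace passivity, at a price that is computational.

Our assumptions are in other respects stronger than those of [1]. We treat stable, scalar, linear plants with unit delay. The noise has constant conditional variance and exponential tails, and the algorithms use known bounds and a known horizon. Apart from the exponent just mentioned, the polynomial degrees are large and are not optimized.

Several ingredients are borrowed. The estimator is a cascade of regressions, in the spirit of online boosting [15] and learned iterations [16]. Each regression is analysed as an online Newton step [17]. Its error bar uses a matrix form of the stability measure of [1], and is exploited as in [18]. Interlacing is as in [19], and tuning a regulator by annulling output correlations goes back to [2].

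Section 2 gives the models and algorithms. Section 3 proves the upper bounds, Section 4 proves the lower bound, and Section 5 concludes.

## 2. SIGNAL MODELS, CONDITIONS AND ALGORITHMS

<u>Signal Model Class.</u> Signals are column vectors indexed by $t=1,\dots,T$. The plant is

$$Az=Bu+C\nu+f,\qquad (A,B,C,f)=\sum_{a=0}^n\theta_a(A^a,B^a,C^a,f^a),\qquad\theta_0=1. \tag{2.1}$$

All matrices are lower triangular, and $A,C$ have unit diagonal. The parameters $\theta_1,\dots,\theta_n$ are unknown. The input is indexed so that $u_t$ is chosen after $z_{t-1}$ is measured and before $z_t$.

The arrays $A^a,B^a,C^a,f^a$ and the desired trajectory $z^*$ are deterministic. Their $t$-th rows are disclosed just before $u_t$ is chosen. There is no restriction on their rate of variation.

The model of [1] is

$$x_{t+1}=(F_t+G_{1,t}\theta')x_t+G_{2,t}\nu_t+(\text{known function of input and output}),\qquad z_t=\theta'x_t+\nu_t .$$

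Suppose that its output is scalar, its initial state is known, and the known function is affine. Replacing $\theta'x_t$ by $z_t-\nu_t$ in the state equation and eliminating $x$ gives (2.1).

<u>Passivity Condition.</u> In our notation, [1] requires $C^{-1}-\frac12I$ to be strictly passive. Since

$$2\langle Cv,(C^{-1}-\tfrac12I)Cv\rangle=\|v\|^2-\|(I-C)v\|^2,$$

this forces $\|I-C\|\le1$. We do not assume it.

<u>Bounds and Stability Conditions.</u> Constants $M\ge2$, $\kappa\ge1$ and $\lambda\in[\frac12,1)$ are known. A lower triangular $X$ *decays with constant* $b$ if $|X_{ts}|\le b\lambda^{t-s}$.

Throughout, $\|\theta\|,|f^a_t|,|z_t^*|\le M$, and $A^a,B^a,C^a$ decay with constant $M$. The noise is adapted to a filtration $(\mathcal F_t)$ and satisfies

$$\mathbb E[\nu_t|\mathcal F_{t-1}]=0,\qquad \mathbb E[\nu_t^2|\mathcal F_{t-1}]=\sigma^2\ge 1/M,\qquad \mathbb E[e^{|\nu_t|/M}|\mathcal F_{t-1}]\le2. \tag{2.2}$$

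Its law and the constant $\sigma^2$ are unknown. The following conditions are invoked as needed.

- **(S)** Stability: $A^{-1}$ decays with constant $\kappa$.
- **(I)** Invertibility: $C^{-1}$ decays with constant $\kappa$.
- **(MP)** Minimum phase: $B^{-1}$ exists and decays with constant $\kappa$.

The optimal one-step prediction is $z_t-\nu_t$, and optimal control gives $z_t=z_t^*+\nu_t$.

<u>Design Constants.</u> Let $T\ge2$ and $0<\delta\le\frac12$. For a large absolute constant $c_0$, put

$$\Lambda=\frac{nM\kappa\log(T/\delta)}{1-\lambda},\qquad N=\lceil c_0\Lambda^2\rceil,\qquad L=N^2,\qquad \omega=2^{-1/N}. \tag{2.3}$$

The symbol $\Pi$ denotes $N^p$, where $p$ is an absolute constant, independent of $c_0$, that may change between occurrences. A quantity is *negligible* if its size is at most $\Pi\lambda^{N/2}$.

From (2.3), $\lambda^{N/2}\le(\delta/T)^{\sqrt N}$, and in particular $\sqrt\lambda\le\omega$. We fix $c_0$ last, so that each negligible quantity below is smaller than $\delta/(\Pi T)$ for each of the finitely many exponents used.

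<u>Cascade Estimator.</u> The basic algorithm learns to solve linear equations that depend on an unknown $\vartheta\in\mathbb R^m$. An *instance* is a known list of affine maps $R_a(v)=J_av+R_a(0)$, $a=1,\dots,m$, from a Euclidean space to itself. Write $R(v)=[R_1(v),\dots,R_m(v)]$ and $J=\sum_a\vartheta_aJ_a$.

Given $H,\chi\ge1$, the instance is *admissible with target* $y$ if

$$\|\vartheta\|,\ \|R_a(0)\|,\ \|J_a\|,\ \|J\|,\ \|y\|\le H,\qquad \|J^{-1}\|\le\chi,\qquad \|R(y)\vartheta\|\le\frac1{\chi HT}. \tag{2.4}$$

Let $\Psi(v)$ have the $m^2$ columns $-H^{-2}J_a'R_b(v)$, and let $S=\lceil\chi^2H^2\log T\rceil$. The estimator stores vectors $w_1,\dots,w_S$, initially zero, and matrices $Q_1,\dots,Q_S,V$, initially identities. On an instance it computes

$$v^0=0,\qquad v^j=\operatorname{proj}\big(v^{j-1}+\Psi(v^{j-1})w_j\big),\qquad \hat y=v^S, \tag{2.5}$$

where proj is Euclidean projection on the ball of radius $H$.

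A *training round* then supplies a label $\zeta$. With $\Psi_j=\Psi(v^{j-1})$, the updates are

$$\begin{aligned}Q_j&\leftarrow Q_j+\tfrac12\Psi_j'\Psi_j,\qquad V\leftarrow V+R(\hat y)'R(\hat y),\\ w_j&\leftarrow\operatorname{proj}_{Q_j}\big(w_j+Q_j^{-1}\Psi_j'(\zeta-v^{j-1}-\Psi_jw_j)\big).\end{aligned} \tag{2.6}$$

The last line uses the updated $Q_j$, and projects in the $Q_j$-norm on $\{\|w\|\le H^2\}$.

For a confidence level $\delta'$, set

$$\Gamma=1+H^4+16H^2\log(S/\delta')+32m^4H^6\log(1+2m^2H^2T),\qquad \Delta=H^2+\chi^2H^2\Gamma .$$

The *stability measure* and the *error bar*, computed before any update, are

$$\alpha=\operatorname{tr}\{R(\hat y)V^{-1}R(\hat y)'\},\qquad \beta=\chi H\sqrt{5\Delta\min(1,\alpha)}+1/T. \tag{2.7}$$

Consider at most $T$ rounds along a filtration. The instance, the target and the decision whether to skip a round are measurable before that round. Call a round *proper* if its instance is admissible and, conditionally on the past, its label has mean $y$ and norm at most $H$. The next lemma is proved in the Appendix.

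**Lemma 2.1.** *With probability at least $1-\delta'$, the following hold for as long as all completed rounds have been proper.*

*(i) Over the completed rounds, $\sum\|\hat y-y\|^2\le\Delta$.*

*(ii) For every admissible instance, whether or not it is used for training, the current estimator gives $\|\hat y-y\|\le\beta$.*

*(iii) Over the completed rounds, $\sum\beta^2\le2+20m\chi^2H^2\Delta\log(1+4mH^4T)$.*

<u>Closed-Loop Equations.</u> We use controls

$$u_t=k_t+\sum_{s=t-N}^{t-1}K_{ts}z_s,$$

and call $c_t=(k_t,K_{t,t-1},\dots,K_{t,t-N})$ the *row* at time $t$. Define

$$D=A-BK,\quad h=Bk+f,\quad P=C^{-1}B,\quad E^0=I-C^{-1}A,$$

$$E=E^0+PK=I-C^{-1}D,\qquad e=Pk+C^{-1}f-z^*.$$

Then $E$ is strictly lower triangular, and (2.1) gives

$$Dz=h+C\nu,\qquad z-z^*-\nu=Ez+e. \tag{2.8}$$

Let $\pi_t=(e_t,E_{t,t-1},\dots,E_{t,t-2N})'$, and let $g_t$ consist of its first $N+1$ entries. With the earlier rows fixed and $B_{tt}\ne0$,

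$$g_t=B_{tt}(c_t-c_t^\circ) \tag{2.9}$$

for an unknown vector $c_t^\circ$ that does not depend on $c_t$.

<u>Moment Estimation.</u> Fix $t>L$. Let $W=\{t-L+1,\dots,t\}$ and $\Omega=\operatorname{diag}(\omega^{t-s})_{s\in W}$. A subscript $W$ denotes a subvector or principal submatrix. Put

$$\xi=\begin{bmatrix}1\\ \Omega z_W\end{bmatrix},\quad \bar D=\begin{bmatrix}\theta_0&0\\0&\Omega D_W\Omega^{-1}\end{bmatrix},\quad \bar h=\begin{bmatrix}\theta_0\\ \Omega h_W\end{bmatrix},\quad \bar C=\begin{bmatrix}0\\ \Omega C_W\end{bmatrix}.$$

The last three are linear in $\theta$, with known coefficients. Hence

$$R(X)\vartheta=\bar DX\bar D'-\bar h\bar h'-\sigma^2\bar C\bar C',\qquad \vartheta=(\theta\otimes\theta,\ \sigma^2\theta\otimes\theta), \tag{2.10}$$

defines a known instance on square matrices with the Frobenius norm. Its label is $\xi\xi'$ and its target is $Y=\mathbb E[\xi\xi'|\mathcal F_{t-L}]$.

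We run $L$ copies of the cascade, each with $\delta'=\delta/(2L)$. Copy $t\bmod L$ is used at time $t$, so its state is then $\mathcal F_{t-L}$-measurable.

With $\varphi_t=(1,z_{t-1},\dots,z_{t-2N})'$, the moments

$$\Sigma=\mathbb E[\varphi_t\varphi_t'|\mathcal F_{t-L}],\qquad q=\mathbb E[\varphi_t(z_t-z_t^*)|\mathcal F_{t-L}]$$

are known linear functions of $Y$. Applying these functions to the cascade output gives $\hat\Sigma,\hat q$. Let $\hat\pi$ minimize $\|\hat\Sigma\pi-\hat q\|$ over $\|\pi\|\le\Pi_1$. Let $\hat g$ be its first $N+1$ entries, and put $\bar\beta=\Pi_2\beta$.

<u>Adaptive Prediction.</u> In open loop we take $u=0$ and $z^*=0$, any known exogenous input being included in $f$. The prediction is $\hat z_t=0$ for $t\le L$ and $\hat z_t=\hat\pi'\varphi_t$ afterwards. Every step $t>L$ is used for training.

<u>Minimum Variance Control.</u> The controller begins with $L$ *resting* steps, at which $c_t=0$ and no training occurs. Let $\bar b=(n+1)M^2$, so that $\bar b\ge|B_{tt}|$. An *active* step has three parts.

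1. For each sign $\varsigma=\pm1$ in turn, start from $c=0$. Compute $\hat g$ and $\bar\beta$ as though $c_t=c$. If $\|\hat g\|\le3\bar\beta$, accept $c$ and stop. Otherwise replace $c$ by $c-\varsigma\hat g/\bar b$ and repeat. Abandon this sign if $\|c\|>2\rho$, or after $2+\lceil2\kappa\bar b\log(\bar b\rho T)\rceil$ evaluations.
2. Apply the accepted row, measure $z_t$, and train on the instance belonging to that row.
3. If $4\bar\beta\le\varepsilon$ for the accepted row, the next step is active. Otherwise rest for $L$ steps.

If no row is accepted, apply zero and then rest for $L$ steps. The constants $\rho$, $1/\varepsilon$, $H$, $\chi$, $\Pi_1$, $\Pi_2$ are powers of $N$, fixed in that order by Lemmas 3.2 and 3.1.

<u>Remarks.</u> 1. If $w_j=\vartheta\otimes\vartheta$, stage $j$ of (2.5) is a gradient step for $\|R(v)\vartheta\|^2$. Its convergence depends on $J'J$, which is positive definite whenever $J$ is invertible. This is why passivity is not needed. Each stage is linear in its own parameters, and no stage has to identify $\vartheta$.

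2. The transpose $J'$ runs backwards in time. Applied to measured signals, it would correlate the regressors with the noise. We therefore apply it to the moment equation (2.10), whose coefficients are determined before the noise in the window is generated.

## 3. CONVERGENCE ANALYSIS

We begin with two conventions.

First, replace $\nu_t$ by $\nu_t1\{|\nu_t|\le N^2\}$. By (2.2), the runs driven by the two noise sequences coincide with probability at least $1-\delta/2$. The first two conditional moments change by negligible amounts. We analyse the truncated run.

Second, for lower triangular $X$ with rows $X_t$, write

$$\|X_t\|_*=\sum_s|X_{ts}|\omega^{-(t-s)},\qquad \|X\|_*=\max_t\|X_t\|_* .$$

This norm is submultiplicative, and $\|\Omega X_W\Omega^{-1}\|\le\sqrt L\,\|X_W\|_*$. Taking a principal block on an interval commutes with products and inverses of lower triangular matrices.

Call $X$ *fading* if $|X_{ts}|\le\Pi(1+t-s)^p\lambda^{t-s}$ for an absolute $p$. Sums and products of boundedly many fading matrices are fading. A fading matrix has $\|X\|_*\le\Pi$, and the part of each row at lags $t-s\ge N$ is negligible in $\|\cdot\|_*$. If (I) holds and the controller rows have norm at most $\Pi$, then

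$$|D_{ts}|,\ |E_{ts}|\le\Pi(1+t-s)^p\lambda^{(t-s-N)_+}. \tag{3.1}$$

Consequently $\|D\|_*,\|E\|_*\le\Pi$, and the part of $E_t$ beyond lag $2N$ is negligible in $\|\cdot\|_*$.

**Lemma 3.1.** *Assume (I), and let $t>L$. Suppose the rows up to time $t$ are $\mathcal F_{t-L}$-measurable with norm at most $\Pi$. Suppose also that $\|D_W^{-1}\|_*\le\Pi$, and that $|z_s|\le\Pi$ for $s\le t$ and every truncated noise sequence. Then $H,\chi,\Pi_1,\Pi_2$ can be chosen so that (2.10) is admissible with target $Y$, its label has norm at most $H$, and*

$$\|\hat Y-Y\|\le\beta\quad\Longrightarrow\quad\|\hat\pi-\pi_t\|\le\bar\beta .$$

*Proof:* Restricting (2.8) to the window gives

$$D_Wz_W=h_W+C_W\nu_W+r, \tag{3.2}$$

where $r$ collects the outputs and noise preceding $W$ and is $\mathcal F_{t-L}$-measurable. By (3.1), its $i$-th entry is at most $\Pi\lambda^{(i-N)_+}$. Thus

$$\|\Omega r\|\le\Pi\omega^{L-N}=\Pi2^{1-N},$$

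which is negligible. So $\bar D\xi=\bar h+\bar C\nu_W$ up to a negligible vector. Taking conditional second moments shows that $R(Y)\vartheta$ is negligible.

The operator $J$ is $X\mapsto\bar DX\bar D'$, so $\|J^{-1}\|\le\|\bar D^{-1}\|^2\le\Pi$. The other quantities in (2.4), and the label, are bounded by $\Pi$. This proves admissibility.

By (3.2), the conditional covariance of $z_W$ is that of $D_W^{-1}C_W\nu_W$. The conditional covariance of $\nu_W$ is at least $\sigma^2I/2$, and $\|C_W^{-1}D_W\|\le\Pi$. Hence that of $z_W$ is at least $I/\Pi$. The conditional mean of $z_W$ is bounded by $\Pi$, so also $\Sigma\ge I/\Pi$.

Equations (2.8) and (3.1) give

$$z_t-z_t^*=\nu_t+\pi_t'\varphi_t+\text{negligible}. \tag{3.3}$$

Therefore $q-\Sigma\pi_t$ is negligible. Choose $\Pi_1\ge\|\pi_t\|$.

The last $2N+1$ weights in $\Omega$ are at least $1/4$, so $\hat\Sigma$ and $\hat q$ have errors at most $\Pi\beta$. Since $\beta\ge1/T$,

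$$\|\hat\Sigma\hat\pi-\hat q\|\le\|\hat\Sigma\pi_t-\hat q\|\le\Pi\beta .$$

It follows that $\|\Sigma(\hat\pi-\pi_t)\|\le\Pi\beta$. The lower bound on $\Sigma$ completes the proof. ∇∇∇

**Theorem 3.1.** *Assume the standing bounds of Section 2, the noise condition (2.2), and (S).*

*(i) If (I) holds, the open-loop predictor satisfies, with probability at least $1-\delta$,*

$$\sum_{t=1}^T(z_t-\hat z_t-\nu_t)^2\le\Lambda^{p}$$

*for an absolute constant $p$.*

*(ii) Consider instead the output error model*

$$Ay=f,\qquad z=y+G\nu,\qquad |y_t|\le M,$$

*where $G$ is any unknown deterministic matrix decaying with constant $M$. There is a polynomial-time causal predictor satisfying, with probability at least $1-\delta$,*

$$\sum_{t=1}^T(y_t-\hat y_t)^2\le\kappa^2\Lambda_0^{p},\qquad \Lambda_0=\frac{nM\log(\kappa T/\delta)}{1-\lambda}.$$

*Proof:* <u>Result (i).</u> Here $D=A$, so (S) gives the hypotheses of Lemma 3.1. All rounds are therefore proper. With probability at least $1-\delta/2$, Lemma 2.1 applies to all $L$ copies.

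By (3.3), $|z_t-\hat z_t-\nu_t|\le\Pi\beta_t$ for $t>L$, where $\beta_t$ is the error bar at time $t$. Lemma 2.1(iii) bounds the sum of squares by $\Pi$. The first $L$ steps also contribute at most $\Pi$.

<u>Result (ii).</u> Use $\Lambda_0$ in place of $\Lambda$ in (2.3). Then $\Pi$ depends on $\kappa$ only through its logarithm, and $\lambda^{N/2}\le(\delta/\kappa T)^{\sqrt N}$. Run the interlaced cascades with $\vartheta=\theta$, the instance

$$R(v)\theta=\Omega A_W\Omega^{-1}v-\Omega f_W,$$

and the label $\Omega z_W$.

Noise preceding $W$ contributes at most $\Pi\lambda^i$ to the $i$-th entry of $z_W$. Hence the target $\mathbb E[\Omega z_W|\mathcal F_{t-L}]$ differs negligibly from $\Omega y_W$. Its residual is negligible by the boundary estimate used for (3.2). Thus all rounds are proper with $H=\Pi$ and $\chi=\kappa\Pi$.

Let $\hat y_t$ be the last entry of the cascade output, or zero for $t\le L$. Lemma 2.1(i) bounds the total error by $2L\Delta+LM^2+1\le\kappa^2\Pi$. ∇∇∇

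In closed loop, the hypotheses of Lemma 3.1 must be maintained by the controller. Call a maximal interval of active steps a *stretch*, and call an active step *accurate* if $\|g_s\|\le\varepsilon$.

**Lemma 3.2.** *Assume (S), (I) and (MP). There are $\rho=\Pi$ and $\varepsilon=1/\Pi$ with the following property. Let $t$ be active, and let $\mathcal I=[t_0,t]$ be its stretch so far. Suppose that all rows have norm at most $2\rho$, that each stretch is preceded by $L$ resting steps, and that every active step $s<t$ followed by an active step is accurate. Then:*

*(i) $\|c_t^\circ\|\le\rho$;*

*(ii) $\|D_W^{-1}\|_*\le\Pi$;*

*(iii) $|u_s|,|z_s|\le\Pi$ for $s\le t$ and every truncated noise sequence;*

*(iv) if step $t$ is also accurate,*

$$|z_t-z_t^*-\nu_t|\le\Pi\max\{\|g_s\|:s\in\mathcal I,\ s\ge t-2N\}+1/T.$$

*Proof:* <u>Result (i).</u> Let $[X]$ denote $X$ with the entries at lags greater than $N$ deleted. Multiplication on the left by a lower triangular matrix cannot decrease lags, so $[X\tilde X]=[X[\tilde X]]$. Write $X_{\mathcal I\cdot}$ for the rows indexed by $\mathcal I$.

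Earlier stretches contribute to $(PK)_{\mathcal I\cdot}$ only at lags greater than $L$. Therefore

$$[P_{\mathcal I}K_{\mathcal I\cdot}]=[E_{\mathcal I\cdot}]-[E^0_{\mathcal I\cdot}].$$

Since $K=[K]$, we obtain

$$K_{\mathcal I\cdot}=K^0+K^1,\qquad K^0=-[P_{\mathcal I}^{-1}E^0_{\mathcal I\cdot}],\qquad K^1=\big[P_{\mathcal I}^{-1}[E_{\mathcal I\cdot}]\big]. \tag{3.4}$$

By (MP), $P^{-1}=B^{-1}C$ is fading. Thus $K^0$ is fading, and row $s$ of $K^1$ has norm at most $\Pi\max\{\|g_r\|:r\in\mathcal I,\ s-N\le r\le s\}$. Similarly, entry by entry,

$$k_{\mathcal I}=P_{\mathcal I}^{-1}(e+z^*-C^{-1}f)_{\mathcal I}+\text{negligible},$$

where the last term comes from earlier stretches.

These identities hold for any value of $c_t$. Take $c_t=c_t^\circ$, so that $g_t=0$, and use $\varepsilon\le1$. They bound $\|c_t^\circ\|$ by a power of $N$ that does not depend on $\rho$, plus a negligible term. This fixes $\rho$.

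<u>Result (ii).</u> Let $s\in\mathcal I$ be accurate. The part of $E_s$ at lags up to $N$ is contained in $g_s$. At lags in $(N,2N]$, the fading matrix $E^0_{\mathcal I\cdot}+P_{\mathcal I}K^0$ contributes negligibly. The remaining contribution there is row $s$ of $P_{\mathcal I}K^1$, in which the rows of $K^1$ before $s-N$ have negligible effect. Lags beyond $2N$ are negligible by (3.1). Since $\omega^{-2N}=4$,

$$\|E_s\|_*\le\Pi\max\{\|g_r\|:r\in\mathcal I,\ s-2N\le r\le s\}+\text{negligible}. \tag{3.5}$$

Choose $\varepsilon$ so that the right side is at most $\frac12$. The same bound applies at the accurate steps of earlier stretches.

The window $W$ consists of resting steps, possibly none, followed by steps of $\mathcal I$. Put $X=D_W^{-1}$. Its resting rows are rows of $A_W^{-1}$, and so are bounded by $\Pi$ in $\|\cdot\|_*$. The identity $X=C_W^{-1}+E_WX$ gives, at accurate steps,

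$$\|X_s\|_*\le\Pi+\tfrac12\max_{r<s}\|X_r\|_* .$$

All rows before the last are therefore bounded by $\Pi$. So is the last, because $\|E_t\|_*\le\Pi$.

<u>Result (iii).</u> Choose $Z=\Pi$ so that $Z\ge2(M+N^2+2)$ and $Z-1$ bounds the entries of $A^{-1}(C\nu+f)$. Put $U=2\rho(1+NZ)$. We show by induction that $|u_s|\le U$.

If the earlier inputs obey this bound, the earlier outputs are at most $\Pi U$ by (S). During the last $2N$ resting steps before a stretch, the effect of earlier inputs is negligible, so $|z_r|\le Z$ there. At an accurate step, (2.8) and (3.5) give

$$|z_r|\le M+N^2+2+\tfrac12\max_{r-2N\le j<r}|z_j|\le Z.$$

Every output used in forming an active input is thus at most $Z$, and that input is at most $U$. This closes the induction. Condition (S) then bounds all outputs.

<u>Result (iv).</u> Combine (2.8), (3.5) and (iii). ∇∇∇

**Theorem 3.2.** *Consider the plant (2.1) under the standing bounds of Section 2, the noise condition (2.2), and (S), (I), (MP). There is an absolute constant $p$ such that, with probability at least $1-\delta$, the controller of Section 2 gives*

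$$\sum_{t=1}^T(z_t-z_t^*-\nu_t)^2\le\left(\frac{nM\kappa\log(T/\delta)}{1-\lambda}\right)^{p}. \tag{3.6}$$

*On the same event, every $|u_t|$ and $|z_t|$ is bounded by the right side of (3.6). The running time is polynomial in $\Lambda$ and $T$.*

*Proof:* By induction, the row $c_t$, and each candidate for it, is $\mathcal F_{t-L}$-measurable. Work on the event, of probability at least $1-\delta/2$, on which Lemma 2.1 applies to every copy. We prove by induction over active steps that a row is accepted, that its round is proper, and that

$$\|g_t\|\le4\bar\beta_t. \tag{3.7}$$

Suppose these statements hold before $t$. By part 3 of the control rule, the hypotheses of Lemma 3.2 hold for every candidate of norm at most $2\rho$. These hypotheses concern only the rows, so they define an $\mathcal F_{t-L}$-measurable event. Lemmas 3.2 and 3.1 show that each such candidate gives an admissible instance, and a proper round if it is applied.

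Lemma 2.1(ii) and Lemma 3.1 now give $\|\hat g-g_t\|\le\bar\beta$ for each candidate. Any accepted row therefore satisfies (3.7).

It remains to show that some row is accepted. Consider the sign $\varsigma=\operatorname{sign}B_{tt}$. If a candidate $c$ is rejected, then $\|g_t\|>2\bar\beta$, and so $\|\hat g-g_t\|\le\|g_t\|/2$. By (2.9) and $|B_{tt}|\ge1/\kappa$, the next candidate satisfies

$$\|c^+-c_t^\circ\|\le\Big(1-\frac{|B_{tt}|}{2\bar b}\Big)\|c-c_t^\circ\|\le\Big(1-\frac1{2\kappa\bar b}\Big)\|c-c_t^\circ\|.$$

Since $\|c_t^\circ\|\le\rho$, the candidates stay in the ball of radius $2\rho$. Rejection requires $\|g_t\|>2/T$, so acceptance occurs within the prescribed number of evaluations. This completes the induction.

Summing Lemma 2.1(iii) over the copies gives

$$\sum_{t\ \mathrm{active}}\bar\beta_t^2\le\Pi. \tag{3.8}$$

Hence at most $16\Pi/\varepsilon^2$ active steps have $4\bar\beta_t>\varepsilon$. These steps and all resting steps together number at most $\Pi$. All inputs and outputs are bounded by Lemma 3.2(iii) and (S), so these steps contribute at most $\Pi$ to (3.6).

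Every other step is accurate. By Lemma 3.2(iv), (3.7) and (3.8), those steps contribute at most

$$\Pi(2N+1)\sum_{t\ \mathrm{active}}\|g_t\|^2+2\le\Pi .$$

Finally, forming the coefficients of $h_t$ takes $O(nt)$ operations. The rest of a step takes $\Pi$ arithmetic operations and convex quadratic minimizations over balls of dimension at most $\Pi$. ∇∇∇

<u>Remarks.</u> 1. The leading gain $B_{tt}$ is unknown and may change sign with time. Exact or near cancellations among $A$, $B$ and $C$ are allowed, since $\theta$ is never estimated.

2. Condition (S) cannot simply be omitted. Take $z_t=2\theta_tz_{t-1}+u_t+\nu_t$ for $t\le n$, with independent random signs $\theta_t$ and standard Gaussian noise. Under any controller, $|z_t|\ge2|z_{t-1}|$ with conditional probability at least $\frac12$ at each step. So no bound polynomial in $n$ and $\log(1/\delta)$ is possible.

3. The predictor of Theorem 3.1(ii) tolerates rounding to polynomially many bits. The proof of Lemma 2.1(i) sums one-step inequalities between polynomially bounded quantities, so such rounding adds at most a constant to $\Gamma$. This predictor therefore belongs to the class of algorithms considered next.

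## 4. THE COMPUTATIONAL PRICE OF LOSING PASSIVITY

Let $s\in\{\pm1\}^n$ be unknown, and write $s_{\mathcal J}=\prod_{i\in\mathcal J}s_i$. A *noisy parity sample* is a pair $(\mathcal J,l)$. The set $\mathcal J$ is a uniform subset of $\{1,\dots,n\}$, and $l$ is $s_{\mathcal J}$ with its sign reversed independently with probability $\frac14$.

<u>LPN Assumption.</u> No randomized polynomial-time algorithm, given independent samples, recovers $s$ with probability at least $\frac23$ for every $s$ and all large $n$.

This is the standard hardness assumption for learning parity with noise; see [20]. The construction below hides a computation in a small signal and then amplifies it, a device related to [21]. The conversion of binary samples to Gaussian ones is in the manner of [22].

**Theorem 4.1.** *Assume LPN. Fix $\gamma,\eta\in(0,1]$ and $p\ge1$. No randomized algorithm running in time polynomial in $n,M,\kappa,(1-\lambda)^{-1},T$ guarantees, with probability $0.99$, a total squared error of at most*

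$$\kappa^{2-\eta}\left(\frac{nM\log(\kappa T)}{1-\lambda}\right)^{p} \tag{4.1}$$

*in any of the three problems of Theorems 3.1 and 3.2. This holds already for a family of first-order plants with standard Gaussian noise and $\|I-C\|\le1+\gamma$. On that family, unlimited computation gives expected total squared error at most $3n$.*

*Proof:* <u>The plants.</u> Fix $r>(4p+2)/\eta$. Choose an integer $j$ with $g=(1+\gamma)^j\in[n^r,2n^r]$. Time is divided into $\ell=\lfloor g^2n^2\rfloor$ periods of length $1+n+j$, which is at most $2n$ for large $n$. Each period has a known set $\mathcal J$, and within it $y$ evolves as follows.

- At the first step, $y_t=1/(gn^2)$.
- At the $i$-th of the next $n$ steps, $y_t=s_iy_{t-1}$ if $i\in\mathcal J$, and $y_t=y_{t-1}$ otherwise.
- At the last $j$ steps, $y_t=(1+\gamma)y_{t-1}$.

The period ends at the value $s_{\mathcal J}/n^2$.

This is a model $Ay=f$ with $\theta=(1,s)$ and $\|I-A\|\le1+\gamma$. Take $B=C=A$, so that $z=y+u+\nu$, and take $z^*=0$. All the conditions hold with $M=n$, $\lambda=1-1/(4n)$ and $\kappa=2g$, because $\lambda^{2n}\ge\frac12$.

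In each of the three problems the task is to predict $y_t$ from the past of $y+\nu$. For a controller, the prediction is $-u_t$.

Suppose an algorithm achieves (4.1). For large $n$ this bound is at most $4g^2n^{4p-r\eta}$, which is below $\ell n^{-4}/100$. Draw the sets $\mathcal J$ independently and uniformly. In a uniformly chosen period, the last prediction then has the sign $s_{\mathcal J}$ with probability at least $0.98$.

<u>Simulation of the data.</u> In the first $n$ steps of every period, replace $y+\nu$ by pure noise. The squared means so removed sum to $\ell n/(gn^2)^2\le1/n$. The law of the data therefore changes by $o(1)$ in total variation.

The remaining observations of a period have the law $\mathcal N(s_{\mathcal J}b,I)$, for a known vector $b$ with $\|b\|\le1/n$. Let $\phi$ be the density of the equal mixture of $\mathcal N(b,I)$ and $\mathcal N(-b,I)$. The required density is then

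$$\phi(x)\{1+s_{\mathcal J}\tanh(b'x)\}.$$

Let $\tau(x)$ be $2\tanh(b'x)$ clipped to $[-1,1]$. Given a sample $(\mathcal J,l)$, draw $X$ from $\phi$. Output $X$ with probability $(1+l\tau(X))/2$, and $-X$ otherwise. Since $\mathbb E[l|\mathcal J]=s_{\mathcal J}/2$, the output has conditional density

$$\phi(x)\{1+s_{\mathcal J}\tau(x)/2\}.$$

The two densities agree where $|b'x|\le\frac12$. The complement has $\phi$-probability at most $2e^{-n^2/32}$. All periods can thus be simulated with total error $o(1)$.

<u>Recovery of $s$.</u> Given a query set $\mathcal J$, choose a period uniformly and simulate the earlier periods from samples. In the chosen period use the query set and pure noise, at a further cost of at most $\|b\|$ in total variation. For a uniform query, this computes $s_{\mathcal J}$ with probability at least $0.97$.

Run the procedure on a uniform $\mathcal J$ and on $\mathcal J\triangle\{i\}$. The product of the answers is $s_i$ with probability at least $0.94$. Majority votes recover $s$ in polynomial time, contradicting LPN.

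<u>Unlimited computation.</u> Let $\hat y_t$ be the posterior mean of $y_t$ under the uniform prior on $s$. By the chain rule, the expected relative entropies of the true predictive laws from the Bayes predictive laws sum to at most $n\log2$.

Each Bayes predictive law is a mixture of unit-variance Gaussians with means in $[-1,1]$. It is therefore sub-Gaussian with variance proxy $2$. By the variational formula for relative entropy, the $t$-th term is at least $(y_t-\hat y_t)^2/4$. The expected total error is at most $4n\log2\le3n$. ∇∇∇

<u>Remark.</u> Under LPN, Theorems 3.1(ii) and 4.1 show that the best polynomial-time exponent of $\kappa$ for output error models is exactly two. For ARMAX prediction and control, we have shown only that it is finite and at least two.

## 5. CONCLUSIONS

For stable, minimum phase, scalar plants with an invertible noise model, and under the bounds and noise conditions of Section 2, minimum variance control can be learned in polynomial time with polylogarithmic regret. The coefficients may vary arbitrarily fast, and neither passivity nor excitation is required. Under LPN, a polynomial dependence on the stability constant is unavoidable for efficient algorithms, even just outside the passive class. Longer delays, coefficients that depend on the measured output, and the exact exponent of $\kappa$ in control are not treated here.

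## Appendix

<u>Proof of Lemma 2.1.</u> Properness is determined before each round, so we may stop all sums before the first improper round. For $\|v\|\le H$, (2.4) gives $\|R_a(v)\|\le2H^2$ and $\|\Psi(v)\|_F\le2mH$. Put $w^*=\vartheta\otimes\vartheta$, so that $\|w^*\|\le H^2$.

Fix a stage $j$ and a round, and abbreviate $v=v^{j-1}$, $\Psi=\Psi(v)$. Define

$$\tilde w=w^*-w_j,\qquad d=y-v-\Psi w_j,\qquad d^*=y-v-\Psi w^*,\qquad \eta=\zeta-y.$$

Then $d-d^*=\Psi\tilde w$, and

$$2d'\Psi\tilde w=\|d\|^2-\|d^*\|^2+\|\Psi\tilde w\|^2 .$$

Let $Q$ and $Q^+$ be the values of $Q_j$ before and after the round. Projection does not increase the $Q^+$-distance to $w^*$, so (2.6) gives

$$\begin{aligned}\|\tilde w^+\|_{Q^+}^2-\|\tilde w\|_Q^2\le{}&\|d^*\|^2-\|d\|^2-\Big(2\eta'\Psi\tilde w+\tfrac12\|\Psi\tilde w\|^2\Big)\\&+\|d+\eta\|^2\operatorname{tr}\{\Psi(Q^+)^{-1}\Psi'\}.\end{aligned} \tag{A1}$$

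Here $\|d+\eta\|\le4mH^3$, and the trace is at most $2(\log\det Q^+-\log\det Q)$. The last terms of (A1) therefore sum to at most $32m^4H^6\log(1+2m^2H^2T)$.

The variable $2\eta'\Psi\tilde w$ has conditional mean zero and size at most $4H\|\Psi\tilde w\|$. By Hoeffding's lemma,

$$\exp\Big\{-\frac1{16H^2}\sum\Big(2\eta'\Psi\tilde w+\tfrac12\|\Psi\tilde w\|^2\Big)\Big\}$$

is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta'$ it stays below $S/\delta'$ at all times and for all stages. On this event, summing (A1) gives

$$\sum\|d\|^2\le\sum\|d^*\|^2+\Gamma-1. \tag{A2}$$

Since $\Psi w^*=-H^{-2}J'R(v)\vartheta$,

$$d^*=(I-H^{-2}J'J)(y-v)+H^{-2}J'R(y)\vartheta .$$

Put $\mu=(\chi H)^{-2}$. Then $\|I-H^{-2}J'J\|\le1-\mu$, and convexity of the square gives

$$\|d^*\|^2\le(1-\mu)\|y-v\|^2+\|R(y)\vartheta\|^2/\mu\le(1-\mu)\|y-v\|^2+T^{-2}.$$

Let $a_j=\sum\|y-v^j\|^2$. Since $\|y-v^j\|\le\|d\|$, (A2) yields $a_j\le(1-\mu)a_{j-1}+\Gamma$. With $a_0\le TH^2$, this gives $a_S\le H^2+\Gamma/\mu=\Delta$, which is (i).

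Next, (i) and (2.4) give

$$\vartheta'V\vartheta=\|\vartheta\|^2+\sum\|R(\hat y)\vartheta\|^2\le H^2+2H^2\Delta+2\le5H^2\Delta .$$

For any admissible instance, therefore,

$$\|\hat y-y\|\le\chi\big(\|R(\hat y)\vartheta\|+\|R(y)\vartheta\|\big)\le\chi H\sqrt{5\Delta\alpha}+1/T.$$

If $\alpha>1$, use instead $\|\hat y-y\|\le2H\le\chi H\sqrt{5\Delta}$. This proves (ii).

Finally, each round increases $\log\det V$ by at least $\log(1+\alpha)\ge\frac12\min(1,\alpha)$. Also $\log\det V\le m\log(1+4mH^4T)$. Substitution in (2.7) proves (iii). ∇∇∇
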